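# CONVEX RELAXATIONS OF 0-1 PROGRAMMING AT EVERY LEVEL OF THE LASSERRE HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poljak and Wolkowicz proved that three bounds for 0-1 quadratic programming coincide. They come from concave maximization over the box, maximization over a sphere, and a largest eigenvalue. Their common value is the first Lasserre bound. We extend this identity to every level $d$, for objectives of degree at most $2d$ and with linear constraints. The sphere and eigenvalue problems grow in dimension, but the concave program keeps the original variables and constraints. Its objective is a polynomial whose concavity has a certificate of degree $2d$, with $\|x\|^2$ counted as a constant. For unconstrained quadratic problems we also show that concave polynomial reformulations of degree $D$, with no certificate required, come within relative error $O(D^{-2})$ of the discrete optimum, uniformly in the dimension. The worst-case error is $\Omega(D^{-4})$.

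**Key words:** boolean programming, convex reformulation, Lasserre hierarchy, sums of squares, trust region subproblems, eigenvalue bounds.

## 1 INTRODUCTION

Let $F:=\{-1,1\}^n$. We study the problem

$$(P)\qquad \mu^*:=\max\{q(x): x\in F,\ \ell_j(x)\ge 0,\ j=1,\dots,m\}, \tag{1.1}$$

where $q$ is a polynomial and the $\ell_j$ are nonconstant affine functions. We assume that (P) is feasible, and we allow $m=0$. Put
$$K:=\{x\in[-1,1]^n:\ell_j(x)\ge0,\ j=1,\dots,m\}.$$
A *reformulation* is a polynomial $g$ that agrees with $q$ on $F$. If $g$ is concave on $K$, then $\max_K g$ is a convex program whose value bounds $\mu^*$ from above.

For quadratic $q$ and $m=0$, Poljak and Wolkowicz [16] optimized three bounds over the quadratic reformulations: the concave bound $B_1$, the sphere bound $B_2$ and the eigenvalue bound $B_3$. Their main theorem is $B_1=B_2=B_3$. This value is the basic semidefinite bound [15], which is the first level of the hierarchy of Lasserre [9].

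The eigenvalue description is known to persist at higher levels, see Mai, Lasserre and Magron [12]. The concave description led to quadratic convex reformulation [3]. The methods in [2, 4, 6] strengthen it by adding variables for products of the $x_i$. To our knowledge, no description of the higher levels by concave programs in the original variables has been given.

We prove two results.

- For every $d\ge1$ with $2d\ge\deg q$ we define a concave bound $B_1^d$, a sphere bound $B_2^d$ and an eigenvalue bound $B_3^d$. All three equal the Lasserre bound of level $d$. The bound $B_1^d$ is the infimum of $\max_Kg$ over reformulations whose concavity has a certificate of level $d$. It suffices to use $g=s^kq+\chi(s)$, where $s=\|x\|^2/n$ and $\chi$ is univariate. The theorem of [16] is the case $d=1$, $m=0$.
- For quadratic $q$ and $m=0$, some reformulation of degree $O(\varepsilon^{-1/2})$ is concave on the box and has maximum at most $\mu^*+\varepsilon(\mu^*-\min_Fq)$, for $0<\varepsilon\le1$. The degree depends on neither $n$ nor $q$. Degree $\Omega(\varepsilon^{-1/4})$ is necessary in the worst case.

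Both constructions take an upper bound on $\mu^*$ as input and turn it into a concave objective. They do not give a faster way of computing that bound.

Section 2 treats $B_1^d$ and contains the new part of the identity. Sections 3 and 4 add $B_2^d$ and $B_3^d$ by standard arguments. Section 5 proves the degree bounds.

### 1.1 Preliminaries

The vector of ones is $e$, and $s(x):=\|x\|^2/n$. Thus $s=1$ on $F$ and $0\le s\le1$ on $K$. For a polynomial $f$ let
$$\Gamma_f(x,y):=f(x)-f(y)-\nabla f(y)^T(x-y).$$
We write $\Sigma_r$ for the sums of squares of polynomials of degree at most $r$, with $\Sigma_{-1}=\{0\}$. Fix $d\ge1$ with $2d\ge\deg q$. The Lasserre bound of level $d$ is

$$S_d:=\inf\Big\{\lambda:\ \lambda-q=\sigma_0+\sum_{j=1}^m\sigma_j\ell_j\ \text{ on }F,\quad \sigma_0\in\Sigma_d,\ \sigma_j\in\Sigma_{d-1}\Big\}. \tag{1.2}$$

For fixed $d$ this is a semidefinite program of polynomial size. The $S_d$ are nonincreasing in $d$, and they equal $\mu^*$ for $d\ge n+1$.

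We use one standard fact. If $p$ has degree at most $2r$ in variables $\xi_i$, then

$$C\pm p\in\Sigma_r+\sum_i(1-\xi_i^2)\Sigma_{r-1}\quad\text{for all large }C. \tag{1.3}$$

Indeed, each monomial of $p$ is a product $ab$ of monomials of degree at most $r$, and $2\pm2ab=(a\pm b)^2+(1-a^2)+(1-b^2)$. For $a=\xi_ia'$ we then apply $1-a^2=(1-a'^2)+(1-\xi_i^2)a'^2$ repeatedly.

## 2 BOUND 1 - Concave Programming in the Original Variables

Let $\mathcal W$ be the set of products of any number of factors $1-x_i^2$ and at most one factor $\ell_j$. Repeated factors $1-x_i^2$ and the empty product are allowed. Let $\mathcal T_d$ be the convex cone generated by the polynomials $\omega p^2$ of degree at most $2d$, with $\omega\in\mathcal W$. Let $\mathcal C_d$ be the convex cone generated by the polynomials

$$r(s(x))\,\omega(x)\,\omega'(y)\,p(s(x),x,y)^2, \tag{2.1}$$

where $\omega,\omega'\in\mathcal W$, the univariate polynomial $r$ is nonnegative on $[0,1]$, and $p\in\mathbb R[s,x,y]$ satisfies $\deg\omega+2\deg_xp\le2d$. In other words, we measure degree in $x$ and do not count $s(x)$, which is constant on $F$.

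Call $g$ *$d$-concave* if $-\Gamma_g\in\mathcal C_d$. The polynomials (2.1) are nonnegative on $K\times K$, so such a $g$ is concave on $K$. Every concave quadratic is 1-concave. More generally, if $-g$ is sos-convex in the sense of [5] and has degree at most $2d$, then $g$ is $d$-concave, by the first order characterization in [1]. Our first bound is

$$B_1^d:=\inf\Big\{\max_{x\in K}g(x):\ g\text{ is a $d$-concave reformulation}\Big\}. \tag{2.2}$$

In this section $z:=x-y$ and $\zeta:=\|z\|^2/n$, and $U\succeq V$ means $U-V\in\mathcal C_d$.

**Lemma 2.1**

1. *The cone $\mathcal C_d$ is closed under multiplication by $r(s(x))$ with $r\ge0$ on $[0,1]$, by squares of polynomials in $s(x)$ and $y$, and by polynomials in $s(x),s(y)$ with nonnegative coefficients. If $U_\theta$ is polynomial in $(\theta,x,y)$ and $U_\theta\succeq0$ for $0\le\theta\le1$, then $\int_0^1U_\theta\,d\theta\succeq0$.*
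2. *$B_1^d\ge S_d$.*
3. *If $\lambda$ is feasible in (1.2), then $\alpha:=\lambda-q+A(1-s)$ lies in $\mathcal T_d$ for large $A$.*
4. *For this $\alpha$, put $L:=\nabla\alpha(y)^Tz$ and $R:=\Gamma_\alpha$. There is $C>0$ such that $C\zeta\succeq\pm R$ and $C\zeta\succeq L^2$.*

**Proof:** 1. The multiplication rules follow from (2.1), since $s(y)$ is a sum of squares in $y$. By Gauss quadrature, the integral is a positive combination of finitely many $U_\theta$.

2\. Let $g$ be a $d$-concave reformulation, and fix a maximizer $y$ of $g$ on $K$. For $x\in F$,
$$g(y)-q(x)=-\Gamma_g(x,y)+\nabla g(y)^T(y-x).$$
The last term is affine in $x$ and nonnegative on $K$. By Farkas' lemma it is a nonnegative combination of $1$, the $\ell_j$ and the $1\pm x_i$. On $F$ we have $1\pm x_i=\frac12(1\pm x_i)^2$.

Now restrict a term (2.1) to $x\in F$. It vanishes if $\omega$ contains a factor $1-x_i^2$. Otherwise it is the nonnegative constant $r(1)\omega'(y)$ times an element of $\Sigma_d$ or of $\ell_j\Sigma_{d-1}$. Hence $g(y)$ is feasible in (1.2).

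3\. The polynomial $\lambda-q-\sigma_0-\sum_j\sigma_j\ell_j$ vanishes on $F$ and has degree at most $2d$. Reduction to multilinear form writes it as $\sum_i(1-x_i^2)p_i$ with $\deg p_i\le2d-2$. Therefore
$$\alpha=\sigma_0+\sum_j\sigma_j\ell_j+\sum_i(1-x_i^2)(A/n+p_i),$$
and (1.3) applies to $A/n+p_i$.

4\. Both $R$ and $L^2$ have the form $\sum_{i,j}z_iz_jp_{ij}$. For $R$, Taylor's formula gives $p_{ij}$ of total degree at most $2d-2$ in $(x,y)$. For $L^2$, the $p_{ij}$ depend only on $y$. In both cases (1.3) shows that, for large $C'$,
$$C'(z_i^2+z_j^2)\pm2z_iz_jp_{ij}=\tfrac12(z_i+z_j)^2(C'\pm p_{ij})+\tfrac12(z_i-z_j)^2(C'\mp p_{ij})\succeq0 .$$
Sum over $i$ and $j$. □

We now convert a level $d$ certificate for a bound into a certificate of concavity of the same level.

**Theorem 2.1** *Let $\lambda$ be feasible in (1.2), and let $C$ be as in Lemma 2.1. For every $\varepsilon>0$ and every even $k\ge2$ there is a univariate polynomial $\chi$, of degree at most $k+1$ and with $\chi(1)=0$, such that*
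$$g=s^kq+\chi(s)$$
*is a $d$-concave reformulation and*

$$\max_Kg\le\lambda+\varepsilon+C\Big(3+\frac2\varepsilon\Big)\frac{1+\log(k+1)}{k+1}. \tag{2.3}$$

*Consequently $B_1^d=S_d$.*

**Proof:** Take $\alpha,L,R$ from Lemma 2.1. Set $\gamma:=C(3+2/\varepsilon)$ and
$$\psi(s):=\frac1{k+1}\sum_{j=0}^k\frac{s^{j+1}}{j+1},\qquad h:=s^k(\alpha+\varepsilon)+\gamma\psi(s),\qquad g:=\lambda+\varepsilon+\gamma\psi(1)-h.$$
Then $g$ has the stated form, so it equals $q$ on $F$. Since $\alpha\in\mathcal T_d$, we have $h\ge0$ on $K$, which gives (2.3). It remains to prove $\Gamma_h\succeq0$.

Write
$$a:=s(x),\quad b:=s(y),\quad\Delta:=a-b,\quad\rho:=b+\theta\Delta,\quad t_\theta:=\theta\alpha(x)+(1-\theta)\alpha(y)+\varepsilon,$$
and let
$$J:=\int_0^1\rho^k\,d\theta=\frac1{k+1}\sum_{j=0}^ka^jb^{k-j}.$$
Note that $\nabla s(y)^Tz=\Delta-\zeta$ and $\alpha(x)-\alpha(y)=L+R$. With $f(\theta):=\rho^kt_\theta$, these relations give
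$$\Gamma_{s^k(\alpha+\varepsilon)}=f(1)-f(0)-f'(0)+kb^{k-1}t_0\zeta+b^kR .$$
The first three terms add up to $\int_0^1(1-\theta)f''(\theta)\,d\theta$, where
$$f''(\theta)=k(k-1)\rho^{k-2}\Delta^2t_\theta+2k\rho^{k-1}\Delta(L+R).$$
Integration by parts gives $\int_0^1(1-\theta)k\rho^{k-1}\Delta\,d\theta=J-b^k$. Adding the contribution of $\psi$, we obtain

$$\begin{aligned}\Gamma_h={}&\int_0^1(1-\theta)\rho^{k-2}\big[k(k-1)\Delta^2t_\theta+2k\rho\Delta L\big]\,d\theta+(2J-b^k)R+\gamma\psi'(b)\zeta\\&+kb^{k-1}t_0\zeta+\gamma\big[\psi(a)-\psi(b)-\psi'(b)\Delta\big].\end{aligned} \tag{2.4}$$

Both terms on the second line lie in $\mathcal C_d$. For the first, use $t_0=\alpha(y)+\varepsilon$ and $\alpha\in\mathcal T_d$. The second is $\Delta^2$ times a polynomial in $a,b$ with nonnegative coefficients.

For the integral, note that $t_\theta\succeq\varepsilon$ and that
$$\varepsilon k(k-1)\Delta^2+2k\rho\Delta L+\frac2\varepsilon\rho^2L^2=\frac2\varepsilon\Big(\rho L+\frac{\varepsilon k}2\Delta\Big)^2+\varepsilon k\Big(\frac k2-1\Big)\Delta^2 .$$
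The right side lies in $\mathcal C_d$ because $L$ is affine in $x$. Since $k$ is even, $\rho^{k-2}$ and $\rho^k$ are squares. So the integral in (2.4) is
$$\succeq-\frac2\varepsilon L^2\int_0^1(1-\theta)\rho^k\,d\theta\ \succeq\ -\frac2\varepsilon JL^2\ \succeq\ -\frac{2C}\varepsilon J\zeta .$$
Also $(2J-b^k)R\succeq-C(2J+b^k)\zeta$. By the choice of $\gamma$,

$$\Gamma_h\succeq C\Big(2+\frac2\varepsilon\Big)\big(\psi'(b)-J\big)\zeta+C\big(\psi'(b)-b^k\big)\zeta . \tag{2.5}$$

Finally,
$$\psi'(b)-J=\frac1{k+1}\sum_{j=0}^k(1-a^j)b^{k-j},\qquad\psi'(b)-b^k=\frac1{k+1}\sum_{j=0}^k(1-b^j)b^{k-j}.$$
Here $1-a^j$ is an admissible factor $r(s(x))$, and $1-b^j=\frac1n\sum_i(1-y_i^2)(1+b+\dots+b^{j-1})$. Thus the right side of (2.5) lies in $\mathcal C_d$, and $g$ is $d$-concave.

By (1.3), problem (1.2) is feasible. Let $k\to\infty$, then $\varepsilon\to0$, then $\lambda\to S_d$. This gives $B_1^d\le S_d$, and Lemma 2.1 gives the reverse inequality. □

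**Example 2.1** *The infimum in (2.2) need not be attained, and the powers of $s$ cannot be bounded. Take $n=2$, $m=0$ and $q=-(1-x_1)(1-x_2)$. On $F$ we have $-q=q^2/4$, so $S_d=\mu^*=0$ for all $d\ge2$.*

*Suppose that a reformulation $g$ is concave and nonpositive on the box. It then vanishes on the triangle spanned by the three maximizers of $q$. So it is the zero polynomial, which contradicts $g(-1,-1)=-4$.*

*Every concave reformulation is at least $-4$ on the box. A sequence of them with bounded degree and maxima tending to $0$ would therefore have a limit point, which we have just excluded. Hence no class of concave polynomial reformulations of bounded degree reproduces $S_d$ for any $d\ge2$. In particular, the bound of [16] is strictly larger than $B_1^2$ here.*

Convexifying a positive polynomial by a high power of a quadratic is an idea of Reznick [17] for forms, and of Kurdyka and Spodzieja [8] on convex sets. Theorem 2.1 adds a certificate whose level is exactly that of the certificate of positivity. Part 2 of Lemma 2.1 is a variant of Lasserre's Jensen inequality for sos-convex polynomials [10].

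## 3 BOUND 2 - Trust Region Subproblems

Let $\xi(x)\in\mathbb R^N$ list the multilinear monomials of degrees $1,\dots,d$. Then $\|\xi(x)\|^2=N$ on $F$. Let $\mathcal Q_d$ be the set of polynomials $p$ of degree at most two on $\mathbb R^N$ such that
$$p(\xi(x))=q(x)+\sum_j\sigma_j(x)\ell_j(x)\ \text{ on }F,\quad\text{for some }\sigma_j\in\Sigma_{d-1}.$$
The second bound is

$$B_2^d:=\inf_{p\in\mathcal Q_d}\ \max_{\|\xi\|^2=N}p(\xi). \tag{3.1}$$

We write $\hat\xi:=(1,\xi)\in\mathbb R^{N+1}$.

**Theorem 3.1** *We have $B_2^d=B_1^d$.*

**Proof:** By Theorem 2.1 it suffices to show $B_2^d=S_d$. Let $p\in\mathcal Q_d$ have maximum $\lambda$ on the sphere. By the optimality conditions for the trust region subproblem [13], there is $\eta\in\mathbb R$ such that
$$\lambda-p(\xi)-\eta(N-\|\xi\|^2)\ge0\quad\text{on }\mathbb R^N.$$
This quadratic is a sum of squares of affine functions. Substituting $\xi=\xi(x)$ shows that $\lambda$ is feasible in (1.2).

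Conversely, let $\lambda$ be feasible in (1.2). On $F$ we can write $\sigma_0=\hat\xi(x)^TZ\hat\xi(x)$ with $Z$ positive semidefinite. Then $\lambda-\hat\xi^TZ\hat\xi$ belongs to $\mathcal Q_d$ and is at most $\lambda$ everywhere. □

## 4 BOUND 3 - The Largest Eigenvalue

The third bound is

$$B_3^d:=\inf\big\{(N+1)\lambda_{\max}(M):\ M=M^T,\ \ \hat\xi^TM\hat\xi\in\mathcal Q_d\big\}. \tag{4.1}$$

**Theorem 4.1** *For every feasible problem (P) and every $d\ge1$ with $2d\ge\deg q$,*
$$B_1^d=B_2^d=B_3^d=S_d .$$

**Proof:** If $\|\xi\|^2=N$, then $\hat\xi^TM\hat\xi\le(N+1)\lambda_{\max}(M)$. Hence $B_2^d\le B_3^d$. For $\lambda$ and $Z$ as in the last proof, the matrix $M=\frac{\lambda}{N+1}I-Z$ is feasible in (4.1) and has value at most $\lambda$. Hence $B_3^d\le S_d$. Now apply Theorems 2.1 and 3.1. □

To recover the theorem of [16], take $d=1$ and $m=0$. Then $\mathcal Q_1$ consists of the functions $q+\sum_iv_i(1-x_i^2)$, so $B_2^1$ and $B_3^1$ are the bounds $B_2$ and $B_3$ of that paper. Concave quadratics are 1-concave, so $B_1\ge B_1^1$. A solution of (1.2) gives the concave quadratic reformulation $\lambda-\sigma_0\le\lambda$, so $B_1\le S_1$.

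Eigenvalue forms of the Lasserre bounds, for problems with a sphere constraint, are developed in [12].

## 5 BOUNDS OF FIXED DEGREE

In this section $m=0$ and $q(x)=x^TQx+c^Tx+c_0$. We may assume that $Q$ is symmetric with zero diagonal, and that $q$ is not constant. Put $\mu_*:=\min_Fq$. Since $q$ is multilinear, $\mu_*\le q\le\mu^*$ on the box $K$. Here $\preceq$ denotes the Loewner order. For $D\ge2$ let
$$\beta_D:=\inf\Big\{\max_Kg:\ g\text{ is a reformulation, concave on }K,\ \deg g\le D\Big\}.$$
Thus $\beta_2$ is the bound of [16]. No certificate of concavity is required.

We shall compose a polynomial in two variables with $q$ and a diagonal shift. The first lemma supplies the shift. It is the usual factorization form of Grothendieck's inequality.

**Lemma 5.1** *There is $v\ge0$ with $-\operatorname{diag}(v)\preceq Q\preceq\operatorname{diag}(v)$ and $e^Tv\le2(\mu^*-\mu_*)$.*

**Proof:** For $w\in K$ we have $w^TQw+c_0=\frac12(q(w)+q(-w))\in[\mu_*,\mu^*]$. Taking $w=(x\pm y)/2$ and subtracting gives $x^TQy\le\mu^*-\mu_*$ for $x,y\in F$.

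Grothendieck's inequality states that $\sum Q_{ij}\langle a_i,b_j\rangle\le K_G\max_{x,y\in F}x^TQy$ for all unit vectors $a_i,b_j$, where $K_G<2$, see [7]. Semidefinite duality, with both programs strictly feasible, therefore gives $v',v''$ such that
$$\begin{bmatrix}\operatorname{diag}(v')&-Q\\-Q&\operatorname{diag}(v'')\end{bmatrix}\succeq0,\qquad e^T(v'+v'')\le4(\mu^*-\mu_*).$$
Put $v=(v'+v'')/2$ and test this matrix on the vectors $(w,\pm w)$. □

In the next two lemmas $t,u\ge0$ are real variables and $a:=1+t+u$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $k$. The first of these lemmas uses the classical method of cosine substitution followed by convolution.

**Lemma 5.2** *Let $\Phi$ be smooth on $[0,\infty)^2$, with $|\partial^\nu\Phi|\le C_\nu a^{-|\nu|}$ for all multi-indices $\nu$. For each $\delta>0$ there is an integer $\Lambda\ge1$ with the following property. For every integer $k\ge1$, some polynomial $P$ of degree at most $2\Lambda k$ satisfies*
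$$|\partial^\nu(\Phi-P)|\le\delta a^{-9}\quad\text{on }[0,k^2]^2,\qquad|\nu|\le2 .$$

**Proof:** Let $T(\tau):=k^2(1-\cos(\tau/k))$. For $\theta\in\mathbb R^2$ put
$$\Psi(\theta):=\Phi(T(\theta_1),T(\theta_2)),\qquad A(\theta):=1+T(\theta_1)+T(\theta_2).$$
We have $(T')^2\le2T$, $A\le5k^2$, and $|T^{(j)}|\le k^{2-j}$ for $j\ge2$. Hence $|T^{(j)}(\theta_i)|\le C_jA^{1-j/2}$ for all $j\ge1$, and the chain rule gives $|\partial^\nu\Psi|\le C_\nu A^{-|\nu|/2}$. Moreover, $\sqrt A$ is 1-Lipschitz and at least 1, so
$$A(\theta')^{-1}\le A(\theta)^{-1}(1+\|\theta-\theta'\|)^2 .$$

Fix a real Schwartz function $\kappa$ on $\mathbb R^2$, even in each variable, whose Fourier transform is supported in $[-1,1]^2$ and equals 1 near the origin. Let
$$\tilde\Psi(\theta):=\int\Psi(\theta-w/\Lambda)\,\kappa(w)\,dw .$$
In each variable, $\tilde\Psi$ is even and $2\pi k$-periodic, with frequencies at most $\Lambda$. So it is a polynomial of degree at most $\Lambda k$ in each $\cos(\theta_i/k)$. That is, $\tilde\Psi=P(T(\theta_1),T(\theta_2))$ with $\deg P\le2\Lambda k$.

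The integral of $\kappa$ is 1 and its other moments vanish. Taylor's formula with remainder of order 18 and the estimates above give

$$|\partial^\nu(\Psi-\tilde\Psi)|\le C\Lambda^{-18}A^{-9},\qquad|\nu|\le4, \tag{5.1}$$

with $C$ independent of $\Lambda$.

We return to the variables $t,u$. The square $|\theta_1|,|\theta_2|\le\pi k/2$ maps onto $[0,k^2]^2$, and $\partial_t$ corresponds to $\mathcal D:=T'(\theta_1)^{-1}\partial_1$. Let $E$ be smooth on this square and even in each variable, with derivatives up to order $j+2$ bounded by $\eta A^{-9}$. We claim that $\mathcal DE$, which is again even in each variable, is smooth and has derivatives up to order $j$ bounded by $C_j\eta A^{-9}$.

For $|\theta_1|\ge1$ this holds because $|T'|\ge2/\pi$ and the higher derivatives of $T$ are bounded by 1. For $|\theta_1|\le1$, evenness gives
$$\mathcal DE(\theta)=\frac{\theta_1/k}{\sin(\theta_1/k)}\int_0^1(\partial_1^2E)(\tau\theta_1,\theta_2)\,d\tau .$$
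The first factor has derivatives bounded uniformly in $k$, and $A$ varies by a factor of at most $3/2$ along the segment. This proves the claim.

The same holds for $\partial_u$. Apply the claim at most twice to (5.1), and take $\Lambda$ large. □

**Lemma 5.3** *There is an absolute integer $\Lambda\ge1$ such that, for every integer $k\ge1$, some polynomial $H(t,u)$ of degree at most $4\Lambda k$ satisfies*
$$H(t,0)=t,\qquad\nabla^2H\succeq0,\qquad-H_u\ge|H_t|,\qquad H\ge-2\qquad\text{on }[0,k^2]^2 .$$

**Proof:** We first construct a smooth function that satisfies the inequalities with a margin, and then approximate it. For a function $U$ write
$$U'':=U_{tt}\xi^2+2U_{tu}\xi\eta+U_{uu}\eta^2,\qquad M(U):=-U_u-|U_t|,$$
where $\xi,\eta$ are arbitrary reals. Note that $M(U+V)\ge M(U)+M(V)$.

Fix a smooth $G:\mathbb R\to\mathbb R$ with $G=0$ on $(-\infty,\frac12]$, $G''>0$ on $(\frac12,\infty)$, and $G(1)=1$. For $j=1,2$ put
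$$a_j:=t+u+j,\qquad r_j:=(t+j)/a_j,\qquad U_j:=a_jG(r_j)-j .$$
Thus $0<r_1\le r_2\le1$. Differentiation gives $\partial_tU_j=G(r_j)+(1-r_j)G'(r_j)\ge0$ and $\partial_uU_j=G(r_j)-r_jG'(r_j)$. Hence
$$U_j''=G''(r_j)\,a_j^{-3}\big(u\xi-(t+j)\eta\big)^2,\qquad M(U_j)=(2r_j-1)G'(r_j)-2G(r_j).$$
The function $(2r-1)G'-2G$ vanishes for $r\le\frac12$ and has positive derivative for $r>\frac12$. So $U:=\frac12(U_1+U_2)$ satisfies $U''\ge0$ and $M(U)\ge0$ on the whole quadrant.

Both $u\xi$ and $\eta$ are combinations of the two forms $u\xi-(t+j)\eta$, with coefficients $O(a)$. Therefore

$$U''\ge ca^{-5}(u^2\xi^2+\eta^2),\qquad M(U)\ge c\qquad\text{where }r_1\ge\tfrac23 . \tag{5.2}$$

To obtain a margin elsewhere, let $V:=(1+t+2u)^{-3}+(1+t+3u)^{-3}$. On the whole quadrant,

$$V''\ge ca^{-5}(\xi^2+\eta^2),\qquad M(V)\ge ca^{-4}. \tag{5.3}$$

Take a smooth $\varphi\ge0$ that equals 1 on $(-\infty,\frac23]$ and 0 on $[\frac34,\infty)$. Set $H_0:=U+\varepsilon\varphi(r_1)V$.

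Where $\frac23\le r_1\le\frac34$ we have $u\ge a/4\ge\frac14$. There the first and second derivatives of $\varphi(r_1)V$ are $O(a^{-4})$ and $O(a^{-5})$, so (5.2) absorbs them if $\varepsilon>0$ is a small constant. Using (5.3) where $r_1\le\frac23$ and (5.2) where $r_1\ge\frac34$, we get, on the whole quadrant,

$$H_0''\ge ca^{-7}(u^2\xi^2+\eta^2),\qquad M(H_0)\ge ca^{-4},\qquad H_0\ge-\tfrac32 . \tag{5.4}$$

Write $G(r)=1-G'(1)(1-r)+(1-r)^2G_2(r)$ with $G_2$ smooth. Since $1-r_j=u/a_j$,
$$H_0=t+(1-G'(1))u+u^2\Phi,\qquad\Phi:=\frac12\sum_{j=1}^2\frac{G_2(r_j)}{a_j}+\frac{\varepsilon\varphi(r_1)V}{u^2}.$$
Each summand of $\Phi$ is homogeneous of negative degree in $(t+1,u)$ or in $(t+2,u)$. In those variables it is smooth on the closed quadrant minus the origin, because $\varphi(r_1)=0$ for $u\le a/4$. So Lemma 5.2 applies to $\Phi$. With its polynomial $P$, define
$$H:=t+(1-G'(1))u+u^2P .$$
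Then $H(t,0)=t$ and $\deg H\le2\Lambda k+2\le4\Lambda k$.

Put $E:=P-\Phi$, so that $H-H_0=u^2E$. On $[0,k^2]^2$ this function and its gradient are bounded by $C\delta a^{-7}$, and
$$|(u^2E)''|=\big|2E\eta^2+4u\eta(E_t\xi+E_u\eta)+u^2E''\big|\le C\delta a^{-7}(u^2\xi^2+\eta^2).$$
For a small absolute $\delta$, the required inequalities follow from (5.4). □

**Theorem 5.1** *There is an absolute constant $C$ such that the following hold for every $D\ge2$.*

1. *For every $n$ and every unconstrained quadratic problem,*
$$\beta_D-\mu^*\le\frac{C}{D^2}(\mu^*-\mu_*).$$
2. *For $n=6D^2$ there is an unconstrained quadratic problem with*
$$\beta_D-\mu^*\ge\frac1{288D^4}(\mu^*-\mu_*)>0 .$$

**Proof:** 1. Let $\lambda\ge\mu^*$ be any upper bound, and put $W:=\lambda-\mu_*$. Take $v$ from Lemma 5.1 and $H$ from Lemma 5.3. Define
$$t(x):=\frac{k^2}{2W}(\lambda-q(x)),\qquad u(x):=\frac{k^2}{2W}\sum_iv_i(1-x_i^2),$$

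$$g(x):=\lambda-\frac{2W}{k^2}H(t(x),u(x)). \tag{5.5}$$

On $K$, both $t$ and $u$ lie in $[0,k^2]$, so $g\le\lambda+4W/k^2$. On $F$ we have $u=0$, so $g=q$. Let $Y$ be the matrix with columns $\nabla t$ and $\nabla u$. Then on $K$,
$$-\nabla^2g=\frac{2W}{k^2}\,Y(\nabla^2H)Y^T+2\big(-H_u\operatorname{diag}(v)-H_tQ\big)\succeq0 .$$
Thus $g$ is a concave reformulation of degree at most $8\Lambda k$.

If $D\ge8\Lambda$, take $k=\lfloor D/(8\Lambda)\rfloor$. Otherwise use the concave quadratic $g=q+\sum_iv_i(1-x_i^2)$, which is at most $\lambda+2W$ on $K$. In both cases

$$\max_Kg\le\lambda+C(\lambda-\mu_*)/D^2 . \tag{5.6}$$

Now choose $\lambda=\mu^*$.

2\. Let $w(x):=\frac12\sum_i(1-x_i)$, and let $q=-(w-1)(w-2)$ on $F$. Then $\mu^*=0$ and $0<-\mu_*\le n^2=36D^4$. It suffices to show $\beta_D\ge\frac18$.

Suppose that a concave reformulation $g$ of degree at most $D$ has $\max_Kg<\frac18$. The polynomial $p(t):=-g((1-2t/n)e)$ is convex on $[0,n]$, exceeds $-\frac18$ there, and has $p(0)=2$.

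For an integer $0\le j\le n$, the point $(1-2j/n)e$ is the average of the vertices with $w=j$. Hence $p(j)\le(j-1)(j-2)$. Convexity between consecutive integers gives $p(t)\le(t-1)(t-2)+\frac14$ on $[0,n]$.

Write
$$p(t)=2+(p(1)-2)t+t(t-1)r(t),\qquad\deg r\le D-2 .$$
For $\frac32\le t\le n$, convexity and the preceding bounds give
$$0\le t(t-1)r(t)\le t(t-1)+\tfrac14+\tfrac t8\le2t(t-1).$$
So $|r-1|\le1$ on this interval. Markov's inequality for polynomials gives $|r'|\le2(D-2)^2/(n-\frac32)\le\frac13$ there.

From $p(2)\le0$ we get $r(2)\le1-p(1)$, and hence $r(\frac32)\le\frac76-p(1)$. Since $p(1)\le0$,
$$p(\tfrac32)=-1+\tfrac32p(1)+\tfrac34r(\tfrac32)\le-\tfrac18+\tfrac34p(1)\le-\tfrac18,$$
a contradiction. □

The polynomial $H$ in (5.5) depends only on $D$, and $v$ comes from one semidefinite program of order $2n$. We may take $\lambda=S_d$. The concave quadratic used in the proof shows that $S_d-\mu_*\le3(\mu^*-\mu_*)$. So, for fixed $d$ and $D$, two semidefinite programs of polynomial size yield a concave reformulation of degree at most $D$ whose maximum is at most $S_d+3C(\mu^*-\mu_*)/D^2$. We do not claim that this reformulation is $d$-concave.

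The convergence $\beta_D\to\mu^*$ for each fixed problem already follows from [8, Theorem 4.1], applied to $\mu^*-q+\varepsilon$. The degree given there grows like $\varepsilon^{-2}$, with constants depending on the dimension and the coefficients. Theorem 5.1 gives degree $O(\varepsilon^{-1/2})$ for relative error $\varepsilon$, with an absolute constant. The quadratic in part 2 belongs to a family whose sum of squares degree is studied in [11]. Symmetrization followed by Markov's inequality is the method of [14].

## 6 CONCLUSION

The equality of the concave, sphere and eigenvalue bounds holds at every level $d$ of the Lasserre hierarchy, for objectives of degree at most $2d$ and in the presence of linear constraints. The concave program needs no new variables. It does need powers of $\|x\|^2$, and Example 2.1 shows that no bound on their degree is possible.

For unconstrained quadratic problems, a prescribed relative accuracy is reached by concave reformulations whose degree is independent of the dimension. We have not determined the exact worst-case rate, which lies between $D^{-4}$ and $D^{-2}$. We have also not tested these reformulations numerically, and their value inside branch and bound remains to be studied.
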